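# How Fragile is Implicit Denoising in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neumann graph convolution removes feature noise by averaging over the graph. The noise left at the worst node is measured by the high-order graph connectivity factor $\tau$ of Liu et al. (2022). We ask how much $\tau$ can grow when edges are inserted or strengthened, and answer the question up to absolute constants. Let $t$ be the effective depth, let $\Delta$ be the maximum degree, and put $h=\min\{t,\log(\Delta t)\}$.

- Inserting edges, while at most doubling each degree, multiplies $\tau$ by $\Theta(h)$ in the worst case.
- Reweighting edges symmetrically by factors in $[1,1+\varepsilon]$ multiplies it by $\Theta(1+\varepsilon^2h)$.
- Reweighting them asymmetrically, as attention does, multiplies it by $\Theta((1+\varepsilon^2t)^2)$.

So more edges can mean more noise, but only logarithmically more. The same method gives the sharp sensitivity $\Theta(1+\varepsilon^2\log(1/\pi_{\min}))$ of the mixing time of a reversible Markov chain.

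## 1 Introduction

Graph neural networks (GNNs) average features over neighborhoods, and independent noise partly cancels in the average. Liu et al. (2022) call this *implicit denoising*. They study it through Neumann graph convolution (NGC), a truncated expansion of the solution of the graph signal denoising problem

$$\min_F\ \|F-X\|_F^2+\lambda\operatorname{tr}(F^\top\widetilde LF).$$

They quantify it by a factor $\tau$, which they interpret as being small on well-connected graphs. They also suggest that slight changes of the Laplacian may destabilize denoising, and design an adversarial variant of the problem for that reason. Later work proposes to lower $\tau$ by adding connections and reassigning edge weights (Liu et al., 2024).

These works do not determine how $\tau$ responds to such changes. Effective resistances can only decrease when edges are added, but $\tau$ involves the square of a resolvent, and squaring does not preserve the order of matrices. Stability theorems for graph filters give additive errors, which can be far larger than the small quantity we want to control. This leaves the following question.

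> *How much implicit denoising can be lost by making the graph more connected?*

We give matching upper and lower bounds for three kinds of change, at every depth and perturbation size. For the first two, the upper bounds come from cutting the Green function of the new graph into bands of values. Each band carries at most a constant times the noise of the old graph. For reweighting, a band may span $\varepsilon^{-2}$ dyadic scales. The lower bounds come from graphs in which a slight tilt steers the random walk through a long sequence of traps that it would otherwise miss.

**Notations.** Let $\mathcal G$ be a simple undirected graph on a set $V$ of $n\ge2$ nodes, with adjacency matrix $A$. Its weight matrix is $\omega=A+I$. For any nonnegative weight matrix, put $d_x=\sum_y\omega_{xy}$, $D=\operatorname{diag}(d)$ and $P=D^{-1}\omega$. Degrees therefore include the self-loop. Primes refer to perturbed weights $\omega'$, and inequalities between matrices are entrywise. We write $\|Q\|_*=\max_x(\sum_yQ_{xy}^2)^{1/2}$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

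## 2 The Framework: Neumann Graph Convolution on a Perturbed Graph

**High-order Graph Connectivity Factor.** Fix $\lambda\ge1$ and a depth $S\in\{1,2,\dots,\infty\}$, and let $\beta=\lambda/(1+\lambda)$.

**Definition 1** (Liu et al., 2022). The normalized NGC filter and its connectivity factor are

$$Q=\frac{\sum_{s=0}^S\beta^sP^s}{\sum_{s=0}^S\beta^s},\qquad \tau=n\|Q\|_*^2 .$$

For independent noise of variance $\sigma^2$, the largest output variance at a node is exactly $\sigma^2\tau/n$. If $\pi$ is stationary for $P$, then $\pi^\top=\pi^\top Q$ is a convex combination of rows of $Q$. Hence

$$\tau/n\ge\|\pi\|_2^2. \tag{1}$$

We use the random-walk normalization, as the analysis of Liu et al. (2022) does. We use none of their bounds.

**Definition 2** (Perturbations). Let $0<\varepsilon\le1$.

- **(I) Insertion.** $\omega'$ is the weight matrix of a simple graph on $V$ containing $\mathcal G$, and $d'_x\le2d_x$ for all $x$.
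- **(II) Symmetric reweighting.** $\omega'$ is symmetric and $\omega\le\omega'\le(1+\varepsilon)\omega$.
- **(III) Asymmetric reweighting.** $\omega\le\omega'\le(1+\varepsilon)\omega$.

Model (III) describes fixed attention coefficients whose logits vary by at most $\log(1+\varepsilon)$ within each neighborhood. Unlike the Frobenius ball of Liu et al. (2022), all three models constrain $\omega'$ to be a nonnegative weight matrix.

**Effective Depth.** Put $t=\min\{S,\lambda\}$.

**Lemma 1.** *For every stochastic $P$, replacing $(S,\lambda)$ by $(\infty,t)$ changes $\tau$ by at most an absolute constant factor.*

The proof is in Appendix A. It lets us work with $Q=(I+t(I-P))^{-1}$ in all proofs.

**Grounded Networks.** A grounded network consists of a finite set $V$, a ground node $o$, and conductances $\kappa_e\ge0$ on pairs in $V\cup\{o\}$. Every node must be connected to $o$. Write

$$\mathcal E(f,g)=\sum_e\kappa_e\,\nabla_ef\,\nabla_eg,\qquad \mathcal E(f)=\mathcal E(f,f),$$

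where $\nabla_e$ is the difference across $e$. Let $M$ be the matrix of $\mathcal E$ on functions vanishing at $o$. The Green function is $G=M^{-1}\ge0$.

For symmetric $\omega$, take $\kappa_{xy}=\omega_{xy}$ and $\kappa_{xo}=d_x/t$. Then $Q=t^{-1}GD$, so

$$\tau=\frac{nN^2}{t^2},\qquad N^2=\max_x\sum_yG(x,y)^2d_y^2. \tag{2}$$

## 3 Main Theory

The upper bounds for (I) and (II) rest on a comparison between two grounded networks.

**Lemma 2.** *Let $\kappa\le\kappa'$ be grounded networks on $V$, let $\mu$ be a positive measure on $V$, and let $1\le p<\infty$. Put $N=\max_x\|G(x,\cdot)\|_{L^p(\mu)}$, and let $v=G'(x,\cdot)$ for any fixed $x$.*

*(a) For every $a>0$, we have $a^p\mu(v\ge a)\le N^p$.*

*(b) Suppose also that $\kappa'\le(1+\varepsilon)\kappa$. If $0<a<b$ and $v\le b$, then*

$$\sum_{y:\,v(y)>a}\mu(y)v(y)^p\le(5N)^p\Big(1+\varepsilon^2\min\big\{\log(b/a),\,4\mathcal E'(\sqrt v)\big\}\Big).$$

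The proof is in Appendix B. Part (a) says that each dyadic band of values of $v$ contributes $O(N^p)$. Part (b) says that $\varepsilon^{-2}$ consecutive bands together still contribute only $O(N^p)$.

**Theorem 1.** *Let $\lambda\ge1$, $1\le S\le\infty$, $\Delta\ge26$ and $0<\varepsilon\le1$. Put*

$$t=\min\{S,\lambda\},\qquad h=\min\{t,\log(\Delta t)\}.$$

*Over all graphs with $\max_xd_x\le\Delta$ and all perturbations of the given type,*

$$\sup\frac{\tau'}{\tau}\asymp\begin{cases}h&\text{for insertion (I)},\\ 1+\varepsilon^2h&\text{for symmetric reweighting (II)},\\ (1+\varepsilon^2t)^2&\text{for asymmetric reweighting (III)}.\end{cases}$$

*In the upper bounds for (I) and (II), $h$ can also be replaced by $\log n$. That order is attained with $t=O(\log n)$, and it is also attained with $\Delta=26$.*

The upper bounds are proved in Appendix C and the lower bounds in Appendix D.

**Remark 1. Effect of connectivity.** Insertion can increase $\tau$ by an unbounded factor even at bounded degree. Consequently, no quantity that is nonincreasing under insertion approximates $\tau$ to within a factor $o(h)$. On the other hand, $\tau$ is monotone up to a factor $O(h)$, however large the graph is.

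**Remark 2. Effect of symmetry.** At bounded degree, symmetric reweighting is harmless on all graphs exactly when $\varepsilon=O((\log 2t)^{-1/2})$. Asymmetric reweighting is harmless exactly when $\varepsilon=O(t^{-1/2})$. Since $(1+t)^{-2}\le\tau/n\le1$, attention with bounded logits can cause the largest possible loss, of order $t^2$.

**Remark 3. Limits of reweighting as a defense.** The upper bound for (II) holds for all symmetric weights with row sums in $[1,\Delta]$. Apply it to the pair $\omega'\le(1+\varepsilon)\omega$. It shows that symmetric reweighting cannot *reduce* $\tau$ by more than a factor $C(1+\varepsilon^2h)$ either.

**Case Study: Two Features That Cannot Be Dropped.** The first is the degree condition in (I). A cubic expander with $n\ge t^2$ has $\tau/n=O(t^{-2})$, by Lemma 3 in Appendix D with a single cell. Joining one node to all others gives that node stationary mass at least $1/6$. Then $\tau'/n\ge1/36$ by (1).

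The second is the multi-scale form of NGC. Consider instead the single-scale filter $P^S$ on a cubic graph of girth greater than $2S+1$, with self-loops of weight $w$. By Kesten's (1959) spectral radius $2\sqrt2$ for the cubic tree,

$$\|P^S\|_*^2=\Big(\frac{w+2\sqrt2}{w+3}\Big)^{2S+o(S)}.$$

Raising $w$ from $1$ to a fixed $1+\varepsilon$ therefore increases the noise exponentially in $S$. For NGC the increase is at most logarithmic in $S$.

## 4 Robustness of Mixing Times

With $p=1$, Lemma 2 controls hitting times. For a finite connected network with symmetric weights, loops allowed, let $t_{\rm mix}$ be the total variation mixing time of the lazy walk. Let $\pi_{\min}$ be its least stationary probability.

**Theorem 2.** *If $\omega'$ is symmetric and $\omega\le\omega'\le(1+\varepsilon)\omega$ with $0<\varepsilon\le1$, then*

$$t'_{\rm mix}\le C\big(1+\varepsilon^2\log(1/\pi_{\min})\big)\,t_{\rm mix}.$$

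*For every such $\varepsilon$ and every $H\ge1$, there is such a pair of weighted networks with $\log(1/\pi_{\min})\le H$ and $t'_{\rm mix}\ge c(1+\varepsilon^2H)\,t_{\rm mix}$.*

The proof is in Appendix E.

## 5 Related Work

**Denoising and Stability in GNNs.** Liu et al. (2022, 2024) bound the aggregated noise in terms of $\tau$, but do not compare $\tau$ across graphs. Gama et al. (2020) and Kenlay et al. (2021) bound the change of a filter in operator norm. For the resolvent, the latter give the bound $\lambda\|\widetilde L'-\widetilde L\|$. Since $\|Q\|_*$ can be of order $1/t$, even an additive error of order $\varepsilon$ yields only $\tau'/\tau=O((1+\varepsilon t)^2)$.

**Sensitivity of Random Walks.** The closest results concern mixing times. Ding and Peres (2013) showed that bounded reweighting can change $t_{\rm mix}$ by a factor $\log n/\log\log n$. Hermon and Peres (2018) obtained $c_\varepsilon\log n$ for each fixed $\varepsilon$, and unbounded factors with $\varepsilon\to0$. Their Remark 1.10 already points to an inverse square-root scale for $\varepsilon$. The upper bound in these papers is $O(\log n)$, with no gain for small $\varepsilon$. Theorem 2 gives the sharp dependence on both parameters among weighted networks. Hermon (2018) treats the uniform mixing time.

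**Borrowed Ideas.** Our lower bounds use the idea, due to Benjamini (1991) and developed in those three papers, that reweighting redirects a walk toward or away from decorations of the graph. The truncation in Lemma 2(a) is classical for elliptic Green functions (Grüter and Widman, 1982). Testing against a logarithm goes back to Moser (1961). The upper bound for (III) combines a Kac-type second moment bound with a change of measure. We have not found Lemma 2(b) or the three laws of Theorem 1 in the literature.

## 6 Conclusion

We determined the worst-case effect of edge insertion and reweighting on the denoising factor of NGC. Insertion and symmetric reweighting cost at most a logarithm, and that cost can occur. Asymmetric reweighting can cost the square of the depth. These are worst-case statements about perturbations chosen independently of the noise. We ran no experiments, and we do not treat the symmetric normalization $D^{-1/2}\omega D^{-1/2}$.

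## A Proof of Lemma 1

Write $Q=\sum_s\alpha_sP^s$, where the $\alpha_s$ are nonincreasing and sum to $1$. Put $r=\lfloor t\rfloor$ and $\bar P=r^{-1}\sum_{s<r}P^s$. Then

$$r\alpha_{r-1}\bar P\le Q\le\sum_{i\ge0}r\alpha_{ir}P^{ir}\bar P .$$

By convexity, $\|P^{ir}\bar P\|_*\le\|\bar P\|_*$. By monotonicity of the coefficients, $\sum_{i\ge1}r\alpha_{ir}\le1$. Since $\beta^s\ge1/e$ for $s\le\lambda$, we have $\alpha_{r-1}\ge\alpha_0/e$ and $r/e\le1/\alpha_0\le t+1\le3r$. Therefore

$$(3e)^{-1}\|\bar P\|_*\le\|Q\|_*\le(1+e)\|\bar P\|_* .$$

The matrix $\bar P$ depends on $(S,\lambda)$ only through $t$. ∎

## B Proof of Lemma 2

Set $v(o)=0$. For $s>0$, the function $v\wedge s$ is a minimum of superharmonic functions, so $M'(v\wedge s)\ge0$. The entries of this vector sum to

$$\sum_y\kappa'_{yo}(v\wedge s)(y)\le\sum_y\kappa'_{yo}v(y)=1 .$$

Hence every $g\ge0$ with $g(o)=0$ satisfies

$$0\le\mathcal E'(v\wedge s,g)\le\max g. \tag{3}$$

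**Part (a).** Let $B=\{v\ge a\}$ be nonempty, and put $w=G(\mu1_B)$. Hölder's inequality gives $w\le N\mu(B)^{1-1/p}$, so $\mathcal E(w)=\sum_B\mu w\le N\mu(B)^{2-1/p}$. By (3), $\mathcal E(v\wedge a)\le\mathcal E'(v\wedge a)\le a$. Thus

$$a\mu(B)=\mathcal E(v\wedge a,w)\le\big(aN\mu(B)^{2-1/p}\big)^{1/2},$$

which is (a).

**Part (b).** For $0<a_1\le a_2$, define on $V\cup\{o\}$

$$\phi=(v\vee a_1)\wedge a_2,\qquad F(a_1,a_2)=4\mathcal E'(\sqrt\phi).$$

*Step 1: one band.* Let $B=\{a_1<v\le a_2\}$ and $U=\|v1_B\|_{L^p(\mu)}$. We claim that

$$\varepsilon^2F(a_1,a_2)\le1\quad\Longrightarrow\quad U\le5N. \tag{4}$$

Assume $B$ is nonempty. Choose $f\ge0$ supported on $B$, of unit norm in the dual of $L^p(\mu)$, with $U=\sum\mu fv=\sum\mu f\phi$. Put $w=G(\mu f)$, so that $0\le w\le N$. Define

$$J=\sum_e\kappa_e|\nabla_e\phi|\,|\nabla_ew| .$$

Since $\phi-a_1=v\wedge a_2-v\wedge a_1$, inequality (3) gives $|\mathcal E'(\phi,g)|\le\max g$ for $g=w$ and $g=w^2$. Now use $|\kappa'-\kappa|\le\varepsilon\kappa$ and $|\nabla_e(w^2)|\le2N|\nabla_ew|$ to get

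$$|\mathcal E(\phi,w)|\le N+\varepsilon J,\qquad|\mathcal E(\phi,w^2)|\le N^2+2\varepsilon NJ .$$

By Hölder's inequality and (a), $a_1\sum\mu f\le a_1\mu(B)^{1/p}\le N$. Therefore

$$U=a_1\sum\mu f+\mathcal E(\phi,w)\le2N+\varepsilon J. \tag{5}$$

Let a bar denote the average over the two ends of an edge. The product rule $\nabla(\phi w)=\bar\phi\,\nabla w+\bar w\,\nabla\phi$ gives

$$K:=\sum_e\kappa_e\bar\phi_e(\nabla_ew)^2=\mathcal E(\phi w,w)-\tfrac12\mathcal E(\phi,w^2).$$

Here $\mathcal E(\phi w,w)=\sum\mu f\phi w\le NU$. With (5), this yields $K\le\frac52N^2+2\varepsilon NJ$.

On each edge, $(\nabla\phi)^2/\bar\phi\le4(\nabla\sqrt\phi)^2$. Cauchy–Schwarz therefore gives $J^2\le F(a_1,a_2)K$. So $\theta=\varepsilon J/N$ satisfies $\theta^2\le\frac52+2\theta$, which forces $\theta<3$. Now (5) proves (4).

*Step 2: counting bands.* The function $F$ is continuous and vanishes when $a_1=a_2$. It is superadditive over adjacent bands, because the increments of $\sqrt\phi$ along an edge have the same sign in all bands and add up.

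Starting from $a$, cut off successive bands with $F=\varepsilon^{-2}$ until the remaining band has $F\le\varepsilon^{-2}$. This splits $(a,b]$ into at most $1+\varepsilon^2F(a,b)$ bands. Each contributes at most $(5N)^p$, by (4).

*Step 3: bounding $F(a,b)$.* Truncation reduces energy, so $F(a,b)\le4\mathcal E'(\sqrt v)$. Next take $\phi=v\vee a$. On each edge,

$$4(\nabla\sqrt\phi)^2\le\nabla\phi\,\nabla\log\phi\le\nabla v\,\nabla\log\phi .$$

The function $\log(\phi/a)$ vanishes at $o$. Hence

$$F(a,b)\le\mathcal E'\big(v,\log(\phi/a)\big)=\log(\phi(x)/a)\le\log(b/a).\qquad∎$$

## C Proof of the Upper Bounds in Theorem 1

By Lemma 1, assume $(S,\lambda)=(\infty,t)$.

**Models (I) and (II).** Use the network in (2), with $p=2$ and $\mu(y)=d_y^2$. Let $v=G'(x,\cdot)$. Since $d'\le2d$, it suffices to bound $\sum\mu v^2/N^2$.

The matrices $Q$ and $Q'$ are stochastic, and $Q_{xx}\ge1/(1+t)$. Hence

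$$\max\{1/2,\ t/\sqrt n\}\le N\le t,\qquad\sum_yv(y)d_y\le\sum_yv(y)d'_y=t .$$

Lemma 2(a) gives $v(y)d_y\le N$ for every $y$. Put $b=N$ and $a=N^2/(\Delta t)$. Then $v\le b$, and

$$\sum_{v\le a}\mu v^2\le a\Delta t=N^2,\qquad \frac ba=\frac{\Delta t}{N}\le\min\{2\Delta t,\ \Delta\sqrt n\}.$$

For (I), apply Lemma 2(a) to the dyadic bands above $a$. This gives

$$\sum\mu v^2\le N^2+4N^2\big(1+\log_2(b/a)\big).$$

Also $\sum\mu v^2\le N\sum vd\le Nt\le2tN^2$. Together these prove $\tau'/\tau\le Ch$.

For (II), the total conductance at $y$ is at most $(1+1/t)d'_y$. Since $(\sqrt\alpha-\sqrt\gamma)^2\le\alpha+\gamma$, we get $\mathcal E'(\sqrt v)\le(1+1/t)\sum vd'\le2t$. Lemma 2(b) now gives $\tau'/\tau\le C(1+\varepsilon^2h)$.

For a simple graph we may take $\Delta\le n$ in this argument. Then $\log(b/a)\le\frac32\log n$, which proves the bounds in terms of $n$.

**Model (III).** Let $R=\sum_s\beta^sP^s=(1+t)Q$, and put $K=\|R\|_*$. Take $f\ge0$ with $\|f\|_2\le1$, so that $Rf\le K$. For a walk $(X_s)$, set

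$$\ell=\lceil\varepsilon^{-2}\rceil,\qquad Y=\sum_{s<\ell}\beta^sf(X_s).$$

Under $P$, the Markov property gives

$$\mathbb E_xY^2\le2\sum_s\beta^{2s}\,\mathbb E_x\big[f(X_s)\,Rf(X_s)\big]\le2K^2 .$$

On every edge $|P'_{xy}/P_{xy}-1|\le\varepsilon$, so $\sum_y(P'_{xy})^2/P_{xy}\le1+\varepsilon^2$. The likelihood ratio of the first $\ell-1$ steps thus has second moment at most $(1+\varepsilon^2)^{\ell-1}\le e$. By Cauchy–Schwarz, $\mathbb E'_xY\le\sqrt{2e}\,K$ for every $x$.

Summing over consecutive blocks of $\ell$ steps, and using $\beta^{-\ell}\ge1+\ell/t$, gives

$$R'f\le\frac{\sqrt{2e}\,K}{1-\beta^\ell}\le\sqrt{2e}\,K(1+\varepsilon^2t).$$

Taking the supremum over $f$ yields $\tau'/\tau\le2e(1+\varepsilon^2t)^2$. ∎

## D Proof of the Lower Bounds in Theorem 1

Again assume $(S,\lambda)=(\infty,t)$. We use the maximum principle and the elimination of nodes by Schur complement. We also use the fact that a unit current produces, at any node, a potential no larger than the resistance of any path from that node to the ground.

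### D.1 Cell graphs

There are simple cubic graphs of every even order at least $4$ whose Laplacian gap is at least an absolute constant $c_0>0$. This follows from Bollobás (1988) and Cheeger's inequality.

A *cell graph* has its nodes partitioned into cells, subject to two conditions:

- Each cell either is a single node, or carries such an expander and has all degrees at most $26$.
- For any cells $W,W'$, the sum $\sum_{y\in W'}\omega_{xy}$ is the same for all $x\in W$.

To join $W$ to $W'$ by a *$q$-fan*, where $|W'|=q|W|$, split $W'$ into groups of size $q$ and join each node of $W$ to its own group. A fan has $|W'|$ edges.

For a cell $W$, put $u=G1_W/|W|$ and $\Phi(W)=\sum_yu(y)^2d_y^2$. The function $u$ is constant on cells. It is the potential of a unit current entering at $W$ in the *quotient network*. In that network, two cells are joined by the total weight between them, and each cell $W'$ has ground conductance $\operatorname{vol}(W')/t$, where $\operatorname{vol}(W')=\sum_{y\in W'}d_y$.

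**Lemma 3.** *In a cell graph, $\max_W\Phi(W)\le N^2\le2\max_W\Phi(W)+C$. The first inequality needs only symmetry of the weights and the second cell condition.*

*Proof.* The first inequality is convexity. For the second, write $1_x=1_W/|W|+r$, where $x\in W$. The symmetric matrix $M$ preserves the functions that are constant on cells. It therefore preserves the functions with mean zero on every cell, and on these it is at least $c_0$. So $\|Gr\|_2\le1/c_0$, and $Gr$ vanishes on singleton cells. Hence $\|DGr\|_2\le26/c_0$. ∎

### D.2 Steering a lattice walk

Consider the points $z=(k,j)\in\mathbb Z^2$ with $k+j$ even, and call $k$ the level. Join $(k,j)$ to $(k+1,j\pm1)$ with conductance $2^{k+1}$. The total conductance at $z$ is $6\cdot2^k$.

The *free walk* on this network raises its level with probability $2/3$ and lowers it otherwise. Its second coordinate is an independent simple random walk. Let $g_0(z_0,z)$ be its expected number of visits to $z$ from $z_0$. Put

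$$\xi(z)=j-\varepsilon k/6,\qquad\Sigma=\{z:|\xi(z)|\le72/\varepsilon\}.$$

Call the edge from $(k,j)$ to $(k+1,j+1)$ *marked* if $\xi(k,j)<0$. The *tilted walk* is obtained by multiplying the conductances of the marked edges by $1+\varepsilon$.

**Lemma 4.** *(a) For every $z_0$,*

$$\sum_{z\in\Sigma}g_0(z_0,z)\le C\varepsilon^{-2},\qquad\sum_{z\in\Sigma}g_0(z_0,z)^2\le C\varepsilon^{-1}.$$

*(b) The tilted walk $(Z_s)$ started at the origin satisfies $\sum_{s<m}\Pr(Z_s\in\Sigma)\ge m/2$ for every $m$.*

*Proof.* (a) Under the free walk, $\xi$ has independent increments with mean $-\varepsilon/18$ and size at most $7/6$. For the first bound, the strong Markov property lets us start in $\Sigma$. For $s\ge C\varepsilon^{-2}$, Hoeffding's inequality bounds the probability of being in $\Sigma$ at time $s$ by $e^{-c\varepsilon^2s}$. Summing over $s$ gives the first bound.

Each level is visited at most $3$ times in expectation. Reaching a level at distance $r$ takes at least $r$ steps, and the second coordinate is independent of the level. So $g_0(z_0,z)\le C(1+r)^{-1/2}$ on that level. Splitting at $r=\varepsilon^{-2}$ gives

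$$\sum_{z\in\Sigma}g_0(z_0,z)^2\le C\sum_{0\le r\le\varepsilon^{-2}}(1+r)^{-1/2}+C\varepsilon\sum_{z\in\Sigma}g_0(z_0,z)\le C\varepsilon^{-1}.$$

(b) Where $\xi\ge1$, no incident edge is marked, and the drift of $\xi$ is $-\varepsilon/18$. Where $\xi<0$, the steps $(1,1),(1,-1),(-1,-1),(-1,1)$ have relative weights $2+2\varepsilon,\ 2,\ 1+\varepsilon,\ 1$. There the drift of $\xi$ is

$$\frac{\varepsilon}{6+3\varepsilon}-\frac{\varepsilon}{18}\ge\frac{\varepsilon}{18}.$$

All increments have size at most $7/6$. Hence, at every point, including those with $0\le\xi<1$,

$$\mathbb E\big[\xi(Z_{s+1})^2-\xi(Z_s)^2\mid Z_s\big]\le4-\tfrac{\varepsilon}{9}|\xi(Z_s)| .$$

Summing gives $\sum_{s<m}\mathbb E|\xi(Z_s)|\le36m/\varepsilon$. Markov's inequality finishes the proof. ∎

### D.3 Models (I) and (II)

**Construction.** Fix $m\ge2$. Let $\Omega$ be the set of lattice points with $|k|,|j|\le m$. Call a point *interior* if $|k|,|j|<m$, and *boundary* otherwise. We build a cell graph from three parts.

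- *Core.* For $z\in\Omega$, take a cell $W_z$ of size $n_z=2^{k+2m}$. Join cells along lattice edges by $2$-fans. The quotient conductances are $4^m$ times the lattice conductances.
- *Drains.* From each boundary cell $W_z$, hang a chain of cells of sizes $16n_z,\dots,16^\ell n_z$, joined by $16$-fans. Here $\ell$ is the least integer with $16^\ell\ge16t^2$.
- *Traps.* From each interior cell $W_z$ with $z\in\Sigma$, hang a trap $T_z$. In the *hub version*, $T_z$ is one node joined to all of $W_z$. In the *tree version*, $T_z$ is a chain of cells of sizes $2n_z,4n_z,\dots,n_z^2$, joined by $2$-fans. For other $z$, put $T_z=\emptyset$.

Hubs have degree at most $8^m$, and all other degrees are at most $1+3+6+16=26$. In both versions, the quotient resistances along a trap sum to at most $1/n_z$, and

$$n_z^2\le\sum_{y\in T_z}d_y^2\le Cn_z^2. \tag{6}$$

For (II), multiply the fans along marked edges by $1+\varepsilon$. For (I), take $\varepsilon=1$ and add a second fan along each marked edge, obtained by shifting the groups cyclically. This raises each degree by at most $3$, so it is an admissible insertion. It produces the same degrees and the same quotient network as doubling the weights.

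**Before the perturbation, $N^2\le C/\varepsilon$.** Inject a unit current at any cell, and let $u$ be the potential. Let $z_0$ be the core point to which that cell belongs or from which it hangs.

From the $i$-th cell of the drain at $z$, with $i=0$ for $W_z$, the resistance down the drain to the ground is at most

$$\frac1{n_z}\Big(\frac{16^{-i}}{15}+\frac{t}{16^\ell}\Big). \tag{7}$$

For $i=0$ this is at most $1/(6n_z)$. From any core or trap cell based at $z$, go to $W_z$, climb levels until reaching the boundary, and descend a drain. This path has resistance at most $3/n_z$. So $u\le3/n_z$ on $W_z\cup T_z$, and $u$ is bounded by (7) on the drains.

It follows that $W_z$ and its drain contribute at most $C(1+t^216^{-\ell})/n_z\le C2^{-m}$ to $\sum u^2d^2$. Summing over $\Omega$ gives $Cm^22^{-m}\le C$.

By (6), a trap containing the source contributes at most $C$. On any other trap, $u\le u(W_z)$ by the maximum principle. Such a trap contributes at most $C(n_zu(W_z))^2$.

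Now eliminate all traps and drains. What remains is the lattice network on $\Omega$, with nonnegative ground conductances and a source of strength at most $1$ at $z_0$. By (7), the ground conductance at a boundary point is at least $6n_z$. This exceeds the total conductance of the lattice edges that leave $\Omega$ there.

The function $g_0(z_0,z)/(6n_z)$ is the nonnegative potential of a unit current on the whole lattice, with conductances scaled by $4^m$. It is therefore a supersolution on $\Omega$, and

$$6n_zu(W_z)\le g_0(z_0,z).$$

Lemma 4(a) now bounds the total contribution of the traps by $C/\varepsilon$. Lemma 3 gives $N^2\le C/\varepsilon$.

**After the perturbation, $N'^2\ge c\varepsilon m$.** Let $C_1$ be a large absolute constant. Suppose that $t\ge C_1m$ in the hub version, or $t\ge C_116^m$ in the tree version. Then every interior $z$ satisfies

$$\operatorname{vol}'(W_z\cup T_z)/t\le n_z/m. \tag{8}$$

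Inject a unit current at $W_{(0,0)}$, let $u'$ be the potential, and eliminate traps and drains. At an interior point, the lattice conductances total between $6n_z$ and $9n_z$. By (8), the ground conductance is at most $n_z/m$. So the walk on the reduced network is killed there with probability at most $1/(6m)$, and otherwise moves as the tilted walk.

The positions $Z_0,\dots,Z_{m-1}$ are always interior, and each such path survives with probability at least $5/6$. The expected number of visits to a point equals its potential times its total conductance. Hence

$$10n_zu'(W_z)\ge\tfrac56\sum_{s<m}\Pr(Z_s=z)$$

for interior $z$. By Lemma 4(b), the sum of $n_zu'(W_z)$ over the points carrying traps is at least $cm$.

By the maximum principle and (8), the current through any link of $T_z$ is at most $u'(W_z)n_z/m$. The resistances along $T_z$ total at most $1/n_z$. So $u'\ge(1-1/m)u'(W_z)\ge u'(W_z)/2$ on $T_z$.

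There are at most $Cm/\varepsilon$ traps. Lemma 3, inequality (6) and Cauchy–Schwarz give

$$N'^2\ge\frac14\sum_{z:\,T_z\ne\emptyset}\big(n_zu'(W_z)\big)^2\ge\frac{cm^2}{m/\varepsilon}=c\varepsilon m .$$

**Choice of $m$.** We have shown that $\tau'/\tau\ge c\varepsilon^2m$. The hub version is available for $2\le m\le\min\{t/C_1,\log_8\Delta\}$. The tree version is available for $2\le m\le\log_{16}(t/C_1)$.

Since $h\le\min\{t,\log\Delta\}+\log t$, one version allows $m\ge ch$ whenever $h$ exceeds an absolute constant. The trivial perturbation gives ratio $1$ in all cases. This proves the lower bounds for (I) and (II).

Finally, $2^m\le n\le Cm^28^m(8^m+t^2)$. Taking $t=C_1m$ with hubs, or $t=C_116^m$ with trees, gives $m\asymp\log n$. This proves the last assertion of Theorem 1.

### D.4 Model (III)

Let $q=\lceil2/\varepsilon\rceil$, and choose $\ell\ge1$ with $2^\ell\ge t^2$. Take cells $W_0,\dots,W_{\ell q}$ with $|W_i|=4\cdot2^{\lfloor i/q\rfloor}$. Join consecutive cells by $1$-fans or $2$-fans, as their sizes require. All degrees are at most $7$.

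The resistance from $W_i$ to the ground is at most $2q/|W_i|+t/|W_{\ell q}|$. Lemma 3 gives

$$N^2\le C+C\sum_i\Big(\frac{q^2}{|W_i|}+\frac{t^2|W_i|}{|W_{\ell q}|^2}\Big)\le Cq^3 .$$

So $\tau/n\le Cq^3/t^2$.

Let $i(x)$ be the index of the cell containing $x$, and let $\rho=2^{1/q}$. Define

$$\omega'_{xy}=\omega_{xy}\,\rho^{\,1+i(x)-i(y)}.$$

The factors lie in $[1,\rho^2]\subseteq[1,1+\varepsilon]$. The walk $P'$ is reversible with conductances $\omega_{xy}\rho^{-i(x)-i(y)}$. Since $\sum_i|W_i|4^{-i/q}\asymp q$, its stationary law satisfies $\pi'(x)\asymp4^{-i(x)/q}/q$.

The first $q$ cells give $\|\pi'\|_2^2\ge c/q$. By (1), $\tau'/\tau\ge ct^2/q^4\ge c\varepsilon^4t^2$. Together with the trivial perturbation, this proves the lower bound for (III). ∎

## E Proof of Theorem 2

We use Theorem 1.1 of Peres and Sousi (2015). It states that, for each fixed $0<\alpha<1/2$ and every finite irreducible reversible chain, the lazy mixing time is comparable to

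$$\max_{x,\ B:\,\pi(B)\ge\alpha}\mathbb E_xT_B ,$$

with constants depending only on $\alpha$. Here $T_B$ is the hitting time of $B$.

**Upper bound.** Let $B$ be a proper subset with $\pi'(B)\ge1/4$. Then $\pi(B)\ge1/8$. Merge $B$ into the ground, and apply Lemma 2 with $p=1$ and $\mu=d$. In this case

$$N=\max_x\mathbb E_xT_B\le Ct_{\rm mix},\qquad\mathbb E'_xT_B=\sum vd'\le2\sum\mu v .$$

Take $a=N/\sum_yd_y$ and $b=N/\min_yd_y$, where $y$ ranges over all states. Part (a) gives $v\le b$, and the values $v\le a$ contribute at most $N$. Since $b/a=1/\pi_{\min}$, part (b) gives

$$\mathbb E'_xT_B\le2N+10N\big(1+\varepsilon^2\log(1/\pi_{\min})\big).$$

Now apply the Peres–Sousi theorem to $\omega'$ with $\alpha=1/4$.

**Lower bound.** Take the lattice network of Appendix D.2 on $\Omega$, and merge its boundary into one state $o$. At each interior point of $\Sigma$, add a loop of weight $6(m-1)2^k$. At $o$, add a loop whose weight is ten times the total volume so far. Perturb the marked edges as before.

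Then $\log(1/\pi_{\min})\le Cm$, and both $\pi(o)$ and $\pi'(o)$ exceed $3/4$. Every set of stationary mass at least $1/4$ contains $o$. So each mixing time is comparable to the corresponding value of $\max_x\mathbb E_xT_o$.

Before the perturbation, each visit to an interior point of $\Sigma$ lasts $m$ steps on average. Lemma 4(a), with the bound of $3$ visits per level, gives

$$\max_x\mathbb E_xT_o\le Cm\varepsilon^{-2}+3(2m+1).$$

After the perturbation, each such visit lasts at least $2m/3$ steps on average. Lemma 4(b) gives $\mathbb E'_{(0,0)}T_o\ge m^2/3$. Hence $t'_{\rm mix}/t_{\rm mix}\ge c\varepsilon^2m$.

If $\varepsilon^2H$ exceeds a large absolute constant, choose $m\asymp H$ with $Cm\le H$. Otherwise use the trivial perturbation of a single edge. ∎
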